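# A Short Proof of the Price Complex Theorem for Quadratically Regularized Bilevel Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quadratically regularized pricing model of Jacquet, van Ackooij, Alasseur and Gaubert. Their main structural theorem states that the closures of the price regions on which customers use a fixed set of contracts generate a polyhedral complex. We give a short, self-contained proof. To each set of contracts we attach a score that is affine in the prices, and we observe that a customer uses the smallest set of minimal score. The cells are therefore cut out by a minimum of affine functions, and they meet along faces for that reason alone. The proof needs no sorting of the contracts, no projection algorithm and no general position assumption. The same observation gives the deterministic limit, the concavity of the profit on each cell, and the single-level reformulation.

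**Keywords:** Pricing, Bilevel problem, Polyhedral complex, Projection onto the simplex, Lower envelope.

## 1 Introduction

### 1.1 Context

In unit-demand envy-free pricing, a seller posts prices and each customer takes an offer of least disutility, see Guruswami et al. (2005). Demand then jumps whenever two offers tie. To remove the jumps, Jacquet et al. (2021) add a quadratic penalty to the customer's problem. The response becomes a probability vector that depends continuously on the prices and may still vanish on unattractive contracts.

Grouping prices according to the support of the response divides the price space into regions. Theorem 3.9 of Jacquet et al. (2021) states that the closures of these regions, together with their intersections, form a polyhedral complex. Their decomposition of the profit and their pivoting heuristic are built on this *price complex*.

The substance of the theorem is that two cells meet in a common face. This does not follow from the cells being polyhedra, and it can fail for the critical regions of a general parametric quadratic program, see Spjøtvold et al. (2006).

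### 1.2 Contribution

We derive the theorem (Theorem 3.3 below) from one inequality: a partial sum of a list of real numbers is at most the sum of its positive terms. The equality case shows that *a regularized customer behaves like a deterministic customer who chooses among sets of contracts* (Lemma 3.1). The disutility of a set $I$ is the mean disutility of its members plus $2/(\beta|I|)$, where $\beta$ is the regularization parameter.

The original proof sorts the disutilities, defines a stopping index, and constructs and checks a primal-dual solution of the optimality system (Proposition 3.3 there). It then shows that the stopping rule is equivalent to a system of linear inequalities (Proposition 3.8 there). Finally, it asserts that intersecting two cells saturates some of these inequalities. Here a lemma of a few lines replaces both propositions, and the common face is exposed by an explicit affine function. The conclusion is also stronger, since the whole complex is shown to come from one concave piecewise affine function.

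Lemma 3.1 and the proof of Theorem 3.3 contain the entire argument. The later sections use it to recover the three other theorems of that paper. One of them, on the deterministic limit, needs a small correction.

Our ingredients are classical. The thresholding formula (3) for the projection onto a simplex goes back at least to Held et al. (1974). The bound (4) on the threshold underlies the algorithms of Michelot (1986) and Condat (2016). That a minimum of affine functions defines a complex is the principle behind power diagrams (Aurenhammer, 1987) and behind the deterministic price complex of Baldwin and Klemperer (2019). We reprove what we use. Our contribution is to read (4) as a description of the regularized price complex, which we have not found in the literature.

The common-face property could also be obtained from the normal manifold of a polyhedron (Robinson, 1992). A related fact holds for the complementary cones of a P-matrix, see Columbano et al. (2008, Remark 3.9). These routes first require a subdivision theorem of the kind to be proved, and we use neither.

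Section 2 fixes the model. Section 3 proves the main theorem and derives its consequences. Appendix A discusses which faces of cells are themselves cells.

## 2 Preliminaries

### 2.1 Notation

We write $t_+=\max(t,0)$ and $[S]=\{1,\dots,S\}$. The probability simplex with coordinates indexed by $\{0,\dots,W\}$ is $\Delta$, and $\operatorname{ri}$ denotes relative interior. A *face* of a polytope $P$ is the zero set in $P$ of an affine function that is nonnegative on $P$. It may be empty or equal to $P$.

A *polyhedral complex* on a polytope $X$ is a finite family of polytopes covering $X$, any two of which meet in a face of both. This is the sense in which the term is used in the proof of Jacquet et al. (2021). The convention that also requires closure under taking faces is treated in Appendix A.

### 2.2 Deterministic model

There are $S$ customer segments and $W$ contracts, each contract having $H$ price coefficients. The price vector $x$ lies in a nonempty polytope $X\subset\mathbb R^{W\times H}$ of any dimension. The disutility of contract $w$ for segment $s$ is the bill minus the reservation bill:
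$$V_{sw}(x)=\langle E_{sw},x_w\rangle-R_{sw}.$$
The index $w=0$ stands for no purchase, with $V_{s0}=0$. Our proofs use only that each $V_{sw}$ is affine.

The set of deterministic responses is
$$\Psi(x)=\operatorname*{arg\,min}_{y\in\Delta^S}\ \sum_{s\in[S]}\langle V_s(x),y_s\rangle .$$

## 3 Quadratic regularization

Fix $\beta>0$ and put $\varepsilon=2/\beta$. The regularized response of segment $s$ is
$$y_s(x)=\operatorname*{arg\,min}_{y\in\Delta}\ \Big\{\langle V_s(x),y\rangle+\frac{\varepsilon}{2}\|y\|^2\Big\}.\tag{1}$$
It is well defined by compactness and strict convexity. Jacquet et al. (2021) write the penalty as $\beta^{-1}\langle y-\mathbf 1,y\rangle$, which differs from ours by a constant on $\Delta$.

### 3.1 Lower response

A *pattern* is a tuple $A=(A_s)_{s\in[S]}$ of nonempty subsets of $\{0,\dots,W\}$. Patterns are ordered by componentwise inclusion. The *active pattern* at $x$ is the tuple of supports of the vectors $y_s(x)$.

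We define the *score* of a nonempty set $I$ for segment $s$, and the score of a pattern $A$, by
$$c_{s,I}(x)=\frac1{|I|}\Big(\varepsilon+\sum_{w\in I}V_{sw}(x)\Big),\qquad \ell_A(x)=\sum_{s\in[S]}c_{s,A_s}(x).\tag{2}$$
Both are affine in $x$.

**Lemma 3.1 (Smallest minimizer).** *For every $x\in X$, the active pattern minimizes $A\mapsto\ell_A(x)$ and is contained in every minimizer.*

*Proof.* The score $\ell_A$ is a sum of independent terms, one per segment. We therefore fix a segment and omit $s$ and $x$.

Let $\mu=\min_w(V_w+\varepsilon y_w)$ be the smallest partial derivative of the objective in (1) at the optimum $y$. If $y_w=0$, then $V_w\geqslant\mu$. If $y_w>0$, then $V_w+\varepsilon y_w=\mu$, since otherwise moving a little mass from $w$ to an index attaining $\mu$ would lower the objective. Thus
$$\varepsilon y_w=(\mu-V_w)_+\quad\text{for all }w.\tag{3}$$
For every nonempty set $I$, it follows that
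$$\sum_{w\in I}(\mu-V_w)\ \leqslant\ \sum_{w=0}^W(\mu-V_w)_+=\varepsilon,\qquad\text{that is,}\qquad \mu\leqslant c_I .\tag{4}$$
Equality holds exactly when
$$\{w:V_w<\mu\}\subseteq I\subseteq\{w:V_w\leqslant\mu\}.\tag{5}$$
By (3), the set on the left is the support of $y$. ∎

### 3.2 Price complex

**Definition 3.2** (Jacquet et al., 2021). The *unique pattern region* $X(A;\beta)$ is the set of $x\in X$ whose active pattern is $A$. Its closure is denoted by $\overline X(A;\beta)$. The pattern $A$ is *feasible* if its region is nonempty. A *cell* is a nonempty intersection of one or more sets $\overline X(A;\beta)$.

For each pattern $A$, consider the polytope on which its score is minimal:
$$P_A=\{x\in X:\ \ell_A(x)\leqslant\ell_B(x)\text{ for every pattern }B\}.$$

**Theorem 3.3 (Price complex).**

1. *For every feasible pattern $A$, we have $\overline X(A;\beta)=P_A$.*
2. *The cells form a polyhedral complex on $X$.*
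3. *This complex has dimension $\dim X$, and each cell of that dimension is the closure of a unique pattern region.*

Assertions 2 and 3 are Theorem 3.9 of Jacquet et al. (2021).

*Proof.* 1. By Lemma 3.1,
$$X(A;\beta)=\{x\in P_A:\ \ell_A(x)<\ell_B(x)\text{ whenever }B\not\supseteq A\}.$$
Take $x_0$ in this set. For any $x\in P_A$ and $0<t\leqslant1$, the point $(1-t)x+tx_0$ is also in it. The region is therefore dense in the closed set $P_A$.

2. By assertion 1, the cells are finitely many polytopes. They cover $X$ because every price has an active pattern. Take two cells, $P\subseteq P_A$ and $P'=P_{B^1}\cap\dots\cap P_{B^k}$. On $P$, the minimal score is $\ell_A$. Hence the affine function
$$\sum_{i=1}^k(\ell_{B^i}-\ell_A)$$
is nonnegative on $P$, and its zero set in $P$ is $P\cap P'$. So $P\cap P'$ is a face of $P$, and by symmetry a face of $P'$.

3. Finitely many polytopes of dimension less than $\dim X$ cannot cover $X$, so some cell has dimension $\dim X$. Any such cell lies in $P_A$ for a feasible $A$, and is a face of $P_A$ by assertion 2. A proper face has smaller dimension, so the cell equals $P_A=\overline X(A;\beta)$. ∎

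*Remark.* The active pattern is constant on the relative interior of every cell $P\subseteq P_A$. Indeed, each $\ell_B-\ell_A$ is nonnegative on $P$, so it is either identically zero on $P$ or positive on $\operatorname{ri}P$. The set of minimizers is thus constant on $\operatorname{ri}P$, and so is its smallest element.

*Example.* Take one segment and one contract, of disutility $V$. The sets $\{1\}$, $\{0,1\}$ and $\{0\}$ have scores $\varepsilon+V$, $(\varepsilon+V)/2$ and $\varepsilon$. These are minimal for $V\leqslant-\varepsilon$, $|V|\leqslant\varepsilon$ and $V\geqslant\varepsilon$, respectively. At each of the two ties, the smaller set is the active one.

The closed form of the response and the explicit inequalities for the cells were the starting point of the original proof. They now follow as consequences.

**Corollary 3.4 (Explicit response).** *Let $\mu_s(x)=\min_{I\neq\varnothing}c_{s,I}(x)$.*

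1. *We have $\varepsilon y_{sw}(x)=(\mu_s(x)-V_{sw}(x))_+$, and $\mu_s(x)$ is the only solution $t$ of $\sum_w(t-V_{sw}(x))_+=\varepsilon$.*
2. *The maps $\mu_s$ and $y_s$ are continuous on $X$ and affine on each $P_A$.*
3. *A point $x\in X$ belongs to $P_A$ if and only if, for all $s$,*
$$V_{sw}(x)\leqslant c_{s,A_s}(x)\ \ (w\in A_s),\qquad V_{sw}(x)\geqslant c_{s,A_s}(x)\ \ (w\notin A_s).\tag{6}$$
*Making the first group of inequalities strict gives $X(A;\beta)$.*

*Proof.* By (4) and (5), $\mu_s(x)$ is the number $\mu$ in (3). The sum in assertion 1 is nondecreasing in $t$, and strictly increasing where it is positive. This proves assertion 1, and continuity follows.

On $P_A$, each $A_s$ gives equality in (4). Hence $\mu_s=c_{s,A_s}$, and (5) becomes (6). In particular, $\varepsilon y_{sw}$ equals $c_{s,A_s}-V_{sw}$ for $w\in A_s$ and vanishes otherwise, so it is affine on $P_A$.

Conversely, (6) gives $\sum_w(c_{s,A_s}-V_{sw})_+=\varepsilon$. Thus $c_{s,A_s}(x)=\mu_s(x)$ for all $s$, and $x\in P_A$. The description of $X(A;\beta)$ follows from (3). ∎

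### 3.3 Convergence to the deterministic model

Setting $\varepsilon=0$ in (2) defines scores $\ell_A^\infty$ and polytopes $P_A^\infty$. The mean over a set is minimal exactly when all its members are minimal, so
$$P_A^\infty=\{x\in X:\ A_s\subseteq\operatorname*{arg\,min}_wV_{sw}(x)\text{ for all }s\}.\tag{7}$$
This is also the solution set of (6) for $\varepsilon=0$, which is how Jacquet et al. (2021) define the limit cell.

A pattern is *pure* if each $A_s$ is a singleton. We then identify it with a vertex of $\Delta^S$. Below, $\operatorname{Int}$ denotes the interior in the affine hull of $X$, and limits of sets are in the sense of Painlevé and Kuratowski.

**Corollary 3.5 (Deterministic limit).**

1. *For pure patterns $A^1,\dots,A^k$ and $x\in X$, we have $x\in\bigcap_iP^\infty_{A^i}$ if and only if $\{A^1,\dots,A^k\}\subseteq\Psi(x)$.*
2. *For every pattern $A$, we have $\limsup_{\beta\to\infty}\overline X(A;\beta)\subseteq P_A^\infty$.*

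*Suppose moreover that no difference $V_{sw'}-V_{sw}$ with $w'\neq w$ vanishes identically on $X$.*

3. *For pure $A$, we have $\operatorname{Int}P_A^\infty=\{x\in\operatorname{ri}X:\Psi(x)=\{A\}\}$.*
4. *If $\operatorname{Int}P_A^\infty\neq\varnothing$, then $\overline X(A;\beta)\to P_A^\infty$ as $\beta\to\infty$.*

*Proof.* Assertion 1 restates (7). For assertion 2, note that $0\leqslant\ell_B-\ell_B^\infty\leqslant S\varepsilon$ for all $B$, and pass to the limit in the inequalities defining $P_A$.

Let $x\in\operatorname{Int}P_A^\infty$, $w\in A_s$ and $w'\neq w$. On the affine hull of $X$, the affine function $V_{sw'}-V_{sw}$ is nonnegative near $x$ and not identically zero. It is therefore positive at $x$. So $A$ is pure and $\Psi(x)=\{A\}$. Conversely, if these strict inequalities hold at a point of $\operatorname{ri}X$, they hold near it. This proves assertion 3.

At such a point $x$, the pattern $A$ is the only minimizer of $B\mapsto\ell^\infty_B(x)$. For all large $\beta$ it is also the only minimizer of $B\mapsto\ell_B(x)$, so $x\in X(A;\beta)$ by Lemma 3.1. The lower limit of $\overline X(A;\beta)$ is closed and contains $\operatorname{Int}P_A^\infty$. When this interior is nonempty, it is dense in $P_A^\infty$. Together with assertion 2, this proves assertion 4. ∎

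*Remark.* Proposition 3.10 and Theorem 3.13 of Jacquet et al. (2021) state these facts without the extra hypothesis and without the restriction to $\operatorname{ri}X$. Neither can simply be dropped. Take $S=W=1$, $X=[1,2]^H$ and $A=(\{0\})$.

- If $V_{11}(x)=\sum_hx^h$, then $\Psi(x)=\{A\}$ on the boundary of $X$ as well.
- If $V_{11}=0$, then $P_A^\infty=X$, whereas $\Psi(x)=\Delta$ and $X(A;\beta)$ is empty for every $\beta$.

The extra hypothesis holds whenever $X$ is full-dimensional and every $E_{sw}$ is nonzero.

### 3.4 Leader's profit and QPCC reformulation

Let $\rho_s\geqslant0$ be the weight of segment $s$, and let $C_{sw}$ be the cost of serving it under contract $w$. With $R_{s0}=C_{s0}=0$, the seller's profit is
$$\pi(x)=\sum_{s\in[S]}\rho_s\langle V_s(x)+R_s-C_s,\ y_s(x)\rangle .$$
Consider the concave quadratic function
$$\Phi(\mu,y)=\sum_{s\in[S]}\rho_s\big(\mu_s+\langle R_s-C_s,y_s\rangle-\varepsilon\|y_s\|^2\big).$$

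**Corollary 3.6 (Profit decomposition and reformulation).** *The profit is continuous on $X$ and concave on every cell. Its maximum is the largest of its maxima over the sets $\overline X(A;\beta)$ with $A$ feasible. Maximizing it is equivalent to the quadratic program with complementarity constraints (QPCC)*
$$\max_{x\in X,\ \mu\in\mathbb R^S,\ y\in\Delta^S}\Phi(\mu,y)\quad\text{s.t.}\quad0\leqslant y_{sw}\perp V_{sw}(x)+\varepsilon y_{sw}-\mu_s\geqslant0\quad\forall s,w.$$

*Proof.* By (3), $V_{sw}=\mu_s-\varepsilon y_{sw}$ whenever $y_{sw}>0$. Hence $\langle V_s,y_s\rangle=\mu_s-\varepsilon\|y_s\|^2$, and
$$\pi(x)=\Phi(\mu(x),y(x)).\tag{8}$$
The map $x\mapsto(\mu(x),y(x))$ is continuous and is affine on each cell, and the cells cover $X$. This gives continuity, concavity and the decomposition of the maximum.

The complementarity constraints say that $\varepsilon y_{sw}=(\mu_s-V_{sw}(x))_+$. By Corollary 3.4, their only solution with $y\in\Delta^S$ is $(\mu(x),y(x))$. The equivalence follows from (8). ∎

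These are Theorems 3.15 and 3.16 of Jacquet et al. (2021). Identity (8) comes from their proof of the latter. Using it for the former as well avoids their expansion of the profit and their Gershgorin estimate.

## 4 Conclusion

The support of the regularized response is the smallest minimizer of a finite family of affine scores. The price complex is therefore a complex for the same reason as in the deterministic model: its cells are defined by a lower envelope of affine functions. Changing $\beta$ moves only the constant terms of these functions, which also explains the deterministic limit.

## References

Aurenhammer, F. (1987). Power diagrams: Properties, algorithms and applications. *SIAM Journal on Computing*, 16(1), 78–96.

Baldwin, E., & Klemperer, P. (2019). Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 87(3), 867–932.

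Columbano, S., Fukuda, K., & Jones, C. N. (2008). *An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices.* arXiv:0807.2318.

Condat, L. (2016). Fast projection onto the simplex and the $\ell_1$ ball. *Mathematical Programming*, 158, 575–585.

Guruswami, V., Hartline, J. D., Karlin, A. R., Kempe, D., Kenyon, C., & McSherry, F. (2005). On profit-maximizing envy-free pricing. In *Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms*.

Held, M., Wolfe, P., & Crowder, H. P. (1974). Validation of subgradient optimization. *Mathematical Programming*, 6, 62–88.

Jacquet, Q., van Ackooij, W., Alasseur, C., & Gaubert, S. (2021). *Quadratic regularization of bilevel pricing problems and application to electricity retail markets.* arXiv:2110.02765. Statement numbers refer to the revised arXiv version.

Michelot, C. (1986). A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$. *Journal of Optimization Theory and Applications*, 50, 195–200.

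Robinson, S. M. (1992). Normal maps induced by linear transformations. *Mathematics of Operations Research*, 17(3), 691–714.

Spjøtvold, J., Kerrigan, E. C., Jones, C. N., Tøndel, P., & Johansen, T. A. (2006). On the facet-to-facet property of solutions to convex parametric quadratic programs. *Automatica*, 42(12), 2209–2214.

## Appendix A. Faces of cells

A complex is often required to contain all nonempty faces of its members. The cells of Definition 3.2 need not do so. For instance, if $X$ is a segment on which the active pattern is constant, then $X$ is the only cell and its endpoints are missing. The next statement shows that only faces on the boundary of $X$ can be missing.

**Proposition A.1.** *The faces of the cells form a polyhedral complex that is closed under taking faces. Every such face that meets $\operatorname{ri}X$ is already a cell.*

*Proof.* A face of a face of a polytope is a face, so the family is closed under taking faces. Let $F$ and $F'$ be faces of cells $P$ and $P'$. Restricting to $F$ the affine function that exposes $P\cap P'$ in $P$ shows that $F\cap P'$ is a face of $F$. Restricting to $F\cap P'$ the function that exposes $F'$ in $P'$ shows that $F\cap F'$ is a face of $F\cap P'$. Hence $F\cap F'$ is a face of $F$, and by symmetry a face of $F'$.

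Now let $F$ be a face of a cell and suppose that it meets $\operatorname{ri}X$. It is a face of $P_A$ for some feasible $A$. Choose $x\in\operatorname{ri}F\cap\operatorname{ri}X$, for example the midpoint of a point of $\operatorname{ri}F$ and a point of $F\cap\operatorname{ri}X$. Let $G$ be the intersection of all $P_B$ with $B$ feasible and $x\in P_B$. Then $G$ is a cell and a face of $P_A$. It contains $x\in\operatorname{ri}F$, so $F\subseteq G$.

Conversely, let $z\in G$ with $z\neq x$. For small $t>0$, the point $x'=x+t(x-z)$ lies in $X$ and avoids each of the finitely many closed sets $P_B$ that miss $x$. Let $B$ be the active pattern at $x'$. Then $P_B$ contains $x'$, hence $x$, and hence $z$. The affine function $\ell_B-\ell_A$ vanishes at $x$ and $z$, so it vanishes at $x'$. Therefore $x'\in P_A$.

The point $x$ of the face $F$ thus lies strictly between the points $x'$ and $z$ of $P_A$, which forces $z\in F$. So $F=G$ is a cell. ∎
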